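# Rescaled preconditioned Douglas-Rachford algorithms with rate $\mathcal O(1/k^2)$ for non-smooth imaging problems with bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Without smoothness or strong convexity, the known rate of the preconditioned Douglas-Rachford (PDR) iteration is $\mathcal O(1/k)$. We obtain the rate $\mathcal O(1/k^2)$ for finite-dimensional functionals consisting of a least-squares term and a sum of norms of affine expressions, given bounds for these expressions at one minimizer. The linear operators are arbitrary. The method applies PDR to a barrier smoothing of the problem and resets its pixelwise step-sizes $\mathcal O(\log k)$ times. The linear steps must be solved exactly or preconditioned within a fixed spectral factor. For $L^1$-TV denoising with fixed regularization parameter on $N$ pixels in any fixed dimension, a randomized implementation reaches the energy error $\varepsilon N$ in $\mathcal O(N\varepsilon^{-1/2}\log^3N)$ expected operations. In the plane, $\mathcal O(N\varepsilon^{-1/2}\log\frac1\varepsilon)$ operations suffice for TV and TGV denoising with bounded data and fixed parameters, and for deblurring with a kernel of fixed size and a bounded minimizer.

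**Keywords** Preconditioned Douglas-Rachford iteration · Acceleration · Variable metric · Total variation · Total generalized variation

## 1 Introduction

This paper is concerned with the rate at which splitting methods can minimize

$$E(x)=\frac12\|Ax-g\|^2+\sum_{j=1}^J\varphi_j(K_jx-f_j), \tag{1}$$

where $A$ and $K_j$ are linear and each $\varphi_j$ is a norm on a space of small dimension. Discrete imaging problems with total variation (TV) or total generalized variation (TGV) penalty [1] and $L^2$ or $L^1$ discrepancy have this form, with a few terms per pixel.

Bredies and Sun introduced the PDR iteration in [2]. In [3] they proved an ergodic rate of $\mathcal O(1/k)$ and applied the method to these imaging problems. They found it most useful for $L^1$ discrepancies and for TGV, where strong convexity fails, and asked whether it can be accelerated to $\mathcal O(1/k^2)$. They later obtained this rate under a strong convexity assumption [4], as Chambolle and Pock had done for their primal-dual method [7]. Partial strong convexity, which is present in $L^2$-TGV denoising, gives a mixed rate that retains a term of order $1/k$ [24]. Smoothing combined with an accelerated gradient method also gives $\mathcal O(1/k)$ [19]. For general bilinear saddle-point problems, this order is optimal among first-order methods that access the operator only through matrix-vector products [21].

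A Douglas-Rachford method also solves linear equations. We show that this is enough for acceleration if the equations may be reweighted a few times. Suppose that the norms in (1) are Euclidean and that we know numbers $R_j>0$ with $|K_jx^*-f_j|\le R_j$ for some minimizer $x^*$. The algorithm proceeds in stages. At the end of each stage, after a total of $k$ iterations and $\mathcal O(\log k)$ rescalings, its output satisfies

$$E(x)-\min E\le\frac{C}{k^2}\Big(E(x_0)+\sum_{j=1}^JR_j\Big). \tag{2}$$

With exact linear solves, $C$ is an absolute constant. With preconditioners, it depends only on their spectral quality. No further condition on $A$ and $K_j$, such as locality or a norm bound, affects the estimate, and no non-degeneracy of the solution is needed. The result extends to arbitrary Lipschitz convex terms of bounded dimension. For TV and TGV denoising of bounded data with fixed parameters, the bounds $R_j$ are available a priori, and the right-hand side of (2) is $\mathcal O(N/k^2)$. This answers the question of [3] for these problems, provided that scaling, smoothing and preconditioner may change between stages.

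Several ingredients are known. Diagonal scalings for splitting methods were studied in [22], and metric selection for strongly convex and smooth problems in [12]. Our weights and quadratic majorants are related to lagged diffusivity [25] and half-quadratic minimization [6]. Barrier continuation was combined with ADMM in [14]. The closest scheme in structure is the homotopy method for $\ell^p$ regression in [5], which also alternates a few reweightings with a first-order inner method.

The iteration count in [5] grows like a power of $J$ for $p\ne2$. So do the counts for interior-point methods [20], their refinement for unit-capacity flows [17], and reweighted least-squares methods with relative error guarantees [8, 10]. For linear programs with planar structure, [9] obtains the operation count $\tilde{\mathcal O}(N^{3/2}\log\frac1\varepsilon)$. Such methods are preferable at very high accuracy. We are not aware of a published bound of order $\varepsilon^{-1/2}$ on the number of linear solves for (1) that is independent of the problem size.

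Section 2 describes the algorithm, and Section 3 proves the rate. Section 4 treats TV problems in arbitrary dimension. Section 5 treats TGV and constructs a preconditioner for local problems in the plane. The last section discusses the scope of the results. Operation counts refer to exact real arithmetic with square roots.

## 2 Abstract Rescaled Douglas-Rachford Iterations

All spaces are finite-dimensional and Euclidean. We write $\|v\|_B^2=\langle Bv,v\rangle$ and denote the Fenchel conjugate of a function $P$ by $P^*$. In (1), let

$$\varphi_j(z)=\max_{y\in C_j}\langle y,z\rangle,$$

where $C_j\subset\mathbf R^{d_j}$ is a closed convex subset of the unit ball with $0$ in its interior. After scaling $K_j$ and $f_j$, every norm has this form. We put

$$K=(K_j)_j,\qquad z(x)=Kx-f,\qquad \varphi(z)=\sum_j\varphi_j(z_j),$$

and assume $\ker A\cap\ker K=\{0\}$. Then $E$ attains its minimum $E^*\ge0$.

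The step-sizes will be read off from quadratic functions that describe the sets $C_j$.

**Definition 1** Let $C$ be one of the sets $C_j$, with support function $\varphi_C$, and let $\nu,\beta\ge1$.

(i) A *$\beta$-model* of $C$ is a quadratic polynomial $P$ with positive definite Hessian $B$ such that $P\le0$ on $C$ and $P\le\frac\beta2\|\cdot\|_B^2$ everywhere.

(ii) A *$(\nu,\beta)$-barrier* for $C$ is a differentiable convex function $h$ on $\operatorname{int}C$ that tends to $\infty$ at the boundary, together with a $\beta$-model $P_y$ for each $y\in\operatorname{int}C$. The model and its Hessian $B_y$ must satisfy

$$P_y^*(\nabla h(y))\le\langle\nabla h(y),y\rangle+\nu, \tag{3}$$

$$\|z\|_{B_y^{-1}}^2\le|z|\big(\varphi_C(z)-\langle y,z\rangle\big)\qquad\text{for all }z. \tag{4}$$

Sums and positive multiples of $\beta$-models are $\beta$-models. By conjugation, every $\beta$-model satisfies

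$$\varphi_C(z)\le P^*(z),\qquad \|z\|_{B^{-1}}^2\le2\beta P^*(z). \tag{5}$$

**Proposition 1** *(i) The Euclidean unit ball has the $(1,1)$-barrier*

$$h(y)=-\log(1-|y|)-|y|,\qquad P_y(y')=\frac{|y'|^2-1}{2(1-|y|)}.$$

*(ii) Suppose that $C$ contains the ball of radius $\rho$ about $0$. Then every self-concordant barrier $h$ for $C$ with parameter $\vartheta\ge1$ is a $(2\vartheta+2,\,1+\sqrt\vartheta/\rho)$-barrier, with*

$$B_y=\big(\nabla^2h(y)\big)^{1/2},\qquad P_y(y')=\langle\nabla h(y),y'-y\rangle+\tfrac12\|y'-y\|_{B_y}^2-2\vartheta-2.$$

*Proof* (i) Let $s=1-|y|$. Clearly $P_y$ is a $1$-model, $B_y=I/s$ and $\nabla h(y)=y/s$. We have

$$P_y^*(y/s)=\frac{|y|^2+1}{2s}=\frac{|y|^2}{s}+\frac{1+|y|}2,$$

which gives (3). Inequality (4) follows from $s|z|\le|z|-\langle y,z\rangle$.

(ii) Put $H=\nabla^2h(y)$, $\zeta=\nabla h(y)$ and $t=\|y'-y\|_H$. We use the following standard facts [18, Sections 4.1 and 4.2], valid at every interior point $y$:

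- $H$ is positive definite and $\|\zeta\|_{H^{-1}}^2\le\vartheta$.
- If $t\le1$, then $y'\in C$.
- If $y'\in C$, then $\langle\zeta,y'-y\rangle\le\vartheta$.
- If $y'\in\operatorname{int}C$, then $\langle\nabla h(y')-\zeta,y'-y\rangle\ge t^2/(1+t)\ge t-1$.

Let $y'\in C$ and $m=(y+y')/2$. The last two facts give $\langle\nabla h(m),y'-y\rangle\le2\vartheta$ and $\langle\nabla h(m)-\zeta,y'-y\rangle\ge t-2$. Hence

$$\langle\zeta,y'-y\rangle+t\le2\vartheta+2.$$

Since $\|y'-y\|_{B_y}^2\le|y'-y|\,t\le2t$, we obtain $P_y\le0$ on $C$.

Next, $\nabla P_y(y)=\zeta$, so (3) holds with equality. The second fact yields $\|z\|_{H^{-1}}\le\varphi_C(z)-\langle y,z\rangle$. Together with $\|z\|^2_{B_y^{-1}}\le|z|\,\|z\|_{H^{-1}}$, this proves (4).

Finally, write $P_y=\frac12\|\cdot\|_{B_y}^2+\langle c,\cdot\rangle-\gamma$ with $c=\zeta-B_yy$. As $P_y\le0$ on the ball of radius $\rho$, we have $\rho|c|\le\gamma$. Also $|B_y^{-1}c|\le\sqrt\vartheta+1\le2\sqrt\vartheta$. Thus $\|c\|_{B_y^{-1}}^2\le2(\beta-1)\gamma$ for $\beta=1+\sqrt\vartheta/\rho$, and Young's inequality gives $P_y\le\frac\beta2\|\cdot\|_{B_y}^2$. □

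From now on, each $C_j$ carries a $(\nu,\beta)$-barrier $h_j$ with models $P_{j,y}$. The algorithm maintains a point and one $\beta$-model $P_j$ for each $j$. We write $P(y)=\sum_jP_j(y_j)$ and denote its block diagonal Hessian by $B$. For $0<\lambda\le1$, define

$$\Sigma=\lambda B^{-1},\qquad T=A^*A+K^*\Sigma K,\qquad \widehat T=\lambda^{-1}A^*A+K^*\Sigma K. \tag{6}$$

**Definition 2** Let $\kappa\ge1$. A symmetric operator $M$ is a *$\kappa$-feasible preconditioner* if $T\le M\le\kappa\widehat T$.

The lower bound is the feasibility condition of [2, 3]. The exact choice $M=T$ is $1$-feasible. Table 1 states the method.

---

**Rescaled PDR**

*Initialization.* Choose $x_0$, numbers $R_j>0$ and an integer $L_0\ge256\beta\kappa$. Let $\theta=1/32$. Set $P_j=R_jP_{j,\hat y_j}$, where $R_j\nabla h_j(\hat y_j)=z_j(x_0)$.

*Stage $n=0,1,2,\dots$*

1. Set $\lambda=2^{-n}$, $L=2^nL_0$ and $\mu_j=\lambda^2R_j$. Form (6) and choose a $\kappa$-feasible $M$.
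2. Start from $x^0=x_n$ and $y^0=\nabla P^*(z(x_n))$. With $z^k=z(x^k)$, compute for $k=1,\dots,L$

$$\begin{cases}x^k=x^{k-1}-M^{-1}\big(A^*(Ax^{k-1}-g)+K^*y^{k-1}\big),\\[2pt] y_j^k=(I+\mu_j\Sigma_j\nabla h_j)^{-1}\big[y_j^{k-1}+\Sigma_j(2z_j^k-z_j^{k-1})\big].\end{cases} \tag{7}$$

3. Update

$$x_{n+1}=\theta x_n+\frac{1-\theta}L\sum_{k=1}^Lx^k,\qquad P_j\leftarrow\theta P_j+\frac{1-\theta}L\sum_{k=1}^L\mu_jP_{j,y_j^k}. \tag{8}$$

---

Table 1: The rescaled preconditioned Douglas-Rachford iteration for (1).

The points $\hat y_j$ and $y_j^k$ exist in $\operatorname{int}C_j$, since each minimizes a positive multiple of $h_j$ plus a linear or convex quadratic function.

Iteration (7) is the PDRQ iteration of [3, Table 2] in other variables. To see this, take step-size $1$, the operator $\Sigma^{1/2}K$, and the dual functional $\sum_j\big(\langle f_j,y_j\rangle+\mu_jh_j(y_j)\big)$ expressed in the variable $\Sigma^{-1/2}y$. The auxiliary variable $\bar y^k$ of [3] is then $\Sigma^{-1/2}(y^k-\Sigma Kx^k)$.

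*Remark 1* For Euclidean norms, all steps are explicit. The models are $P_j(y)=\frac12b_j(|y|^2-1)$ with scalars $b_j$, initially $b_j=|z_j(x_0)|+R_j$. A stage uses $\Sigma_j=\sigma_jI$ with $\sigma_j=\lambda/b_j$ and starts from $y_j^0=z_j(x_n)/b_j$. The resolvent in (7) is

$$w\mapsto\frac{2w}{s+\sqrt{s^2-4|w|}},\qquad s=1+\mu_j\sigma_j+|w|,$$

which reduces to the projection onto the unit ball when $\mu_j=0$. The model update is

$$b_j\leftarrow\theta b_j+\frac{1-\theta}L\sum_{k=1}^L\frac{\mu_j}{1-|y_j^k|}.$$

By induction, $b_j\ge\lambda^2R_j$ at the start of every stage.

## 3 An Accelerated Convergence Rate

The main theorem also covers the case where the bounds $R_j$ hold only at an approximate minimizer.

**Theorem 1** *Let each $C_j$ carry a $(\nu,\beta)$-barrier, and let all preconditioners in Table 1 be $\kappa$-feasible. Suppose that $x'$ satisfies $|K_jx'-f_j|\le R_j$ for all $j$. Then, with $S=\nu\sum_jR_j$,*

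$$E(x_n)-E^*\le4^{-n}\big(16S+E(x_0)\big)+3\big(E(x')-E^*\big). \tag{9}$$

*The point $x_n$ is obtained after $k=(2^n-1)L_0$ iterations with $n$ preconditioners. In particular, if $x'$ is a minimizer and $n\ge1$, then*

$$E(x_n)-E^*\le\frac{L_0^2}{k^2}\big(16S+E(x_0)\big).$$

The idea is as follows. The usual ergodic estimate bounds the error after $L$ iterations by the squared initial distance divided by $L$. In the metric (6), this squared distance is of order $\lambda$. Hence $L\sim1/\lambda$ iterations produce an error of order $\lambda^2$. Because of (4), the same estimate also controls the initial distance for the next stage.

To make this precise, fix a minimizer $x^*$ and a dual solution $y^*$, so that

$$A^*(Ax^*-g)+K^*y^*=0,\qquad y_j^*\in C_j,\qquad \langle y^*,z(x^*)\rangle=\varphi(z(x^*)).$$

Expanding about $x^*$ gives, for every $x$,

$$\tfrac12\|Ax-g\|^2=E^*+\tfrac12\|A(x-x^*)\|^2-\langle y^*,z(x)\rangle. \tag{10}$$

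With $z'=z(x')$, it follows that

$$\Delta:=E(x')-E^*=\tfrac12\|A(x'-x^*)\|^2+\big(\varphi(z')-\langle y^*,z'\rangle\big), \tag{11}$$

and both summands are non-negative. For a collection of models $P$ with Hessian $B$, let

$$\Gamma(z,P)=P^*(z)-\langle y^*,z\rangle=\tfrac12\|z-\nabla P(y^*)\|_{B^{-1}}^2-P(y^*). \tag{12}$$

As a supremum of linear functions, $\Gamma$ is jointly convex in $(z,P)$. Since $P(y^*)\le0$, we also have

$$\Gamma(z,P)\ge\tfrac12\|\nabla P^*(z)-y^*\|_B^2,\qquad \Gamma(z+d,P)\le2\Gamma(z,P)+\|d\|_{B^{-1}}^2. \tag{13}$$

Let $P$ and $B$ refer to the start of stage $n$, and define

$$G_n=\tfrac12\|A(x_n-x^*)\|^2+\Gamma(z(x_n),P),\qquad V_n=G_n+4^{-n}\|z'\|_{B^{-1}}^2.$$

By (10) and (5),

$$E^*+G_n=\tfrac12\|Ax_n-g\|^2+P^*(z(x_n))\ge E(x_n). \tag{14}$$

It therefore suffices to bound $V_n$.

Fix a stage $n$. Put $v^k=y^k-\Sigma z^k$ and

$$u^k=(x^k,v^k),\qquad u'=(x',y^*-\Sigma z'),\qquad \|(x,v)\|_{\mathcal M}^2=\|x\|_{M-T}^2+\|v\|_{\Sigma^{-1}}^2.$$

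For $k\ge1$, let $\zeta_j^k=\mu_j\nabla h_j(y_j^k)$. Let $P^k$ be the collection of the models $\mu_jP_{j,y_j^k}$, with Hessian $B^k$.

We need two lemmas. The first uses the computation behind [3, Lemma 2], but retains the information supplied by the barrier.

**Lemma 1** *For $1\le k\le L$, the non-negative quantity*

$$e_k=\tfrac12\|A(x^k-x^*)\|^2+\Gamma(\zeta^k,P^k)+\lambda^2\|z'\|_{(B^k)^{-1}}^2$$

*satisfies*

$$e_k\le\lambda^2S+\Delta+\tfrac12\|u^{k-1}-u'\|_{\mathcal M}^2-\tfrac12\|u^k-u'\|_{\mathcal M}^2.$$

*Proof* Let $w=v^{k-1}-v^k$. Using the optimality condition, the two lines of (7) become

$$(M-T)(x^{k-1}-x^k)=A^*A(x^k-x^*)+K^*(y^k-y^*+w),\qquad \Sigma^{-1}w=\zeta^k-z^k. \tag{15}$$

Test the first identity with $x^k-x'$ and the second with $y^k-y^*-\Sigma(z^k-z')$. In the sum, the terms $\langle w,z^k-z'\rangle$ cancel, leaving

$$\langle u^{k-1}-u^k,u^k-u'\rangle_{\mathcal M}=\langle A(x^k-x^*),A(x^k-x')\rangle+\langle y^k-y^*,\zeta^k\rangle+\langle y^*-y^k,z'\rangle.$$

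The left-hand side is at most $\frac12\|u^{k-1}-u'\|_{\mathcal M}^2-\frac12\|u^k-u'\|_{\mathcal M}^2$. We bound the three terms on the right from below. The first is at least

$$\tfrac12\|A(x^k-x^*)\|^2-\tfrac12\|A(x'-x^*)\|^2.$$

For the second, (3) and the identity $(\mu P)^*(\mu\zeta)=\mu P^*(\zeta)$ give

$$\langle y^k-y^*,\zeta^k\rangle\ge\Gamma(\zeta^k,P^k)-\lambda^2S.$$

For the third, we use (4) together with $\lambda^2|z_j'|\le\mu_j$ and obtain

$$\langle y^*-y^k,z'\rangle\ge\lambda^2\|z'\|_{(B^k)^{-1}}^2-\big(\varphi(z')-\langle y^*,z'\rangle\big).$$

Adding these bounds and using (11) proves the lemma. □

**Lemma 2** *The initial distance $D=\|u^0-u'\|_{\mathcal M}$ satisfies*

$$\frac{D^2}L\le\frac{V_n}{16}+\frac{\lambda^2E^*}{32}+\frac\Delta{64}.$$

*Proof* Definition 2 implies $M-T\le\kappa\lambda^{-1}A^*A+(\kappa-1)K^*\Sigma K$. Since $\Sigma=\lambda B^{-1}$,

$$\lambda D^2\le\kappa\|A(x_n-x')\|^2+2\|y^0-y^*\|_B^2+(\kappa+1)\lambda^2\|z^0-z'\|_{B^{-1}}^2.$$

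By (11), $\|A(x_n-x')\|^2\le2\|A(x_n-x^*)\|^2+4\Delta$. By (13) and the choice of $y^0$, the first two terms on the right are therefore bounded together by $4\kappa(G_n+\Delta)$. Moreover, (5) and (14) give

$$\|z^0-z'\|_{B^{-1}}^2\le4\beta(E^*+G_n)+2\|z'\|_{B^{-1}}^2.$$

As $\lambda\le1\le\beta$ and $\kappa+1\le2\kappa$, we arrive at

$$\lambda D^2\le\beta\kappa\big(12V_n+8\lambda^2E^*+4\Delta\big).$$

Divide by $\lambda L=L_0\ge256\beta\kappa$. □

*Proof of Theorem 1.* Put $\eta=\lambda^2S+\Delta+D^2/(2L)$. Summing Lemma 1 over $k$ yields

$$\frac1L\sum_{k=1}^Le_k\le\eta,\qquad \|u^L-u'\|_{\mathcal M}^2\le2L\eta.$$

Also $D^2\le2L\eta$. By (15), the averaged residual telescopes:

$$r:=\frac1L\sum_{k=1}^L(z^k-\zeta^k)=\frac1L\Sigma^{-1}(v^L-v^0).$$

Consequently,

$$\|r\|_{B^{-1}}^2=\frac{\|v^L-v^0\|_{\Sigma^{-1}}^2}{\lambda L^2}\le\frac{8\eta}{\lambda L}\le\theta\eta. \tag{16}$$

The share $\theta$ of the old state in (8) serves to absorb this residual. Indeed,

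$$z(x_{n+1})=\theta\Big(z^0+\frac{1-\theta}\theta r\Big)+\frac{1-\theta}L\sum_{k=1}^L\zeta^k.$$

Joint convexity of $\Gamma$, convexity of $\|A(\cdot-x^*)\|^2$ and (13) now give

$$G_{n+1}\le\frac1L\sum_{k=1}^L\Big(\tfrac12\|A(x^k-x^*)\|^2+\Gamma(\zeta^k,P^k)\Big)+2\theta G_n+\frac1\theta\|r\|_{B^{-1}}^2.$$

The new Hessian satisfies $B^+\ge\frac{1-\theta}L\sum_kB^k$. The function $B\mapsto\|z'\|_{B^{-1}}^2$ is convex and decreasing on positive definite matrices, and $4(1-\theta)\ge1$. Hence

$$\frac{\lambda^2}4\|z'\|_{(B^+)^{-1}}^2\le\frac{\lambda^2}L\sum_{k=1}^L\|z'\|_{(B^k)^{-1}}^2.$$

Adding the last two estimates and using (16), we obtain $V_{n+1}\le2\eta+V_n/16$. Lemma 2 turns this into

$$V_{n+1}\le\frac18V_n+4^{-n}\Big(2S+\frac{E^*}{32}\Big)+\frac{129}{64}\Delta. \tag{17}$$

For the initial models, (3) and (14) give $G_0\le E(x_0)+S$, while (4) gives $\|z'\|_{B^{-1}}^2\le2\sum_jR_j\le2S$. Thus $V_0\le\Lambda:=16S+E(x_0)$. Since $2S+E^*/32\le\Lambda/8$ and $\frac38+\frac{129}{64}\le3$, induction in (17) shows

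$$V_n\le4^{-n}\Lambda+3\Delta.$$

Together with (14), this proves (9). The last assertion follows from $2^n\ge k/L_0$. □

*Remark 2* For a scalar term with $R_j=1$, the smoothed absolute value has curvature $\mu_j/b^2$ at a point $z$ with $|z|+\mu_j=b$. An interior-point method would use this curvature as its weight, whereas the unscaled PDR iteration uses a constant. Our weight $\lambda/b$ is the square root of the curvature. The matrix square root in Proposition 1 (ii) plays the same role.

*Remark 3* Estimate (17) uses only the numbers $R_j$ of the current stage. If no bounds are known, one may take $R_j=n+1$ in stage $n$. Then (17) holds with $x'=x^*$ for all large $n$, and the error is $\mathcal O(k^{-2}\log k)$, with a constant depending on the problem.

The restriction to norms can be removed as well.

**Corollary 1** *Let $E(x)=\frac12\|Ax-g\|^2+\sum_j\psi_j(K_jx)$, where each $\psi_j$ is convex and $1$-Lipschitz on a space of dimension at most $d$, and $\ker A\cap\ker K=\{0\}$. Suppose that $E$ has a minimizer $x^*$ with $|K_jx^*|\le R_j$. Then Table 1, applied with $x_0=0$ and $\kappa$-feasible preconditioners to a suitable problem of the form (1), gives after each stage*

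$$E(x_n)-E(x^*)\le\frac{c_d\,\kappa^2}{k^2}\Big(\|g\|^2+\sum_jR_j\Big),$$

*where $c_d$ depends only on $d$.*

*Proof* Omit the index $j$ and assume $\psi(0)=0$. Let $\Psi$ be the support function of

$$\widetilde C=\big\{(y,s):\ |(y,s)|\le4,\quad \langle y,z\rangle+sR\le\psi(z)+3R\ \text{ for all }|z|\le R\big\}.$$

This set contains the unit ball. For $|z_0|\le R$, choose $y\in\partial\psi(z_0)$ and set $s=3+(\psi(z_0)-\langle y,z_0\rangle)/R$. Then $s\in[1,3]$ and $(y,s)\in\widetilde C$, so

$$\Psi(z_0,R)=\psi(z_0)+3R.$$

If $|z|>R$, take $z_0=Rz/|z|$. The point $(y+2z_0/R,\,s-2)$ also lies in $\widetilde C$, whence

$$\Psi(z,R)\ge\psi(z_0)+|z-z_0|+3R\ge\psi(z)+3R.$$

Replace every $\psi_j(K_jx)$ by $\Psi_j(K_jx,R_j)$. The resulting functional $\widetilde E$ majorizes $E+3\sum_jR_j$, with equality at $x^*$ and at $0$. Hence $x^*$ minimizes $\widetilde E$, and the error in $\widetilde E$ bounds the error in $E$.

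The functional $\widetilde E$ has the form (1) with the sets $\widetilde C_j/4$ and the affine expressions $4(K_jx,R_j)$, whose norms at $x^*$ are at most $6R_j$. Every convex body in dimension at most $d+1$ has a self-concordant barrier with parameter $\mathcal O(d+1)$ [20, Theorem 2.5.1]. Apply Proposition 1 (ii) with $\rho=1/4$, and then Theorem 1 with $L_0=\lceil256\beta\kappa\rceil$. □

Corollary 1 counts iterations only, as the barrier need not be explicit. All applications below use the formulas of Remark 1.

## 4 TV-Regularized Denoising and Deblurring

Let $\Omega\subset\mathbf Z^d$ be a rectangular grid with $N\ge2$ pixels, and let $f:\Omega\to[0,1]$. As in [3], $\nabla$ consists of forward differences, which are set to zero where they would leave the grid. The norm $\|\cdot\|_1$ is the sum of the pointwise Euclidean norms.

### 4.1 The $L^1$-Denoising Case

Consider

$$E(u)=\sum_{i\in\Omega}\omega_i|u_i-f_i|+\alpha\|\nabla u\|_1, \tag{18}$$

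with $\alpha>0$ and weights $\omega_i\in[0,1]$ that do not all vanish. The case $\omega\equiv1$ is $L^1$-TV denoising, and zero weights model inpainting.

**Theorem 2** *Let $0<\varepsilon\le\frac12$ and $n=\lceil\log_4(17/\varepsilon)\rceil$. With randomized preconditioners, $n$ stages of Table 1 take $\mathcal O(N\varepsilon^{-1/2}\log^3N)$ operations in expectation. With probability at least $1-n/N$, the result satisfies*

$$E(u_n)-E^*\le\varepsilon(1+\alpha\sqrt d)N.$$

*The constant in the operation count depends only on $d$.*

*Proof* Truncation to $[0,1]$ increases no term of (18), so some minimizer takes values in $[0,1]$. We may take $R_j=1$ for the data terms and $R_j=\alpha\sqrt d$ for the gradient terms. For $u_0=0$, this gives $16S+E(u_0)\le17(1+\alpha\sqrt d)N$.

Here $A=0$, and

$$T=\widehat T=\operatorname{diag}(\sigma_i\omega_i^2)+\alpha^2\nabla^*\operatorname{diag}(\sigma_i')\nabla$$

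with positive pixelwise step-sizes $\sigma_i,\sigma_i'$. Join an additional vertex to each pixel $i$ with $\omega_i>0$ by an edge of weight $\sigma_i\omega_i^2$. Then $T$ is the principal submatrix on $\Omega$ of the Laplacian $\mathcal L$ of a connected weighted graph with $\mathcal O(N)$ edges.

For such a Laplacian, the algorithm of Kyng and Sachdeva [13] computes a Cholesky factorization of a matrix $Z$ with expected cost and size $\mathcal O(N\log^3N)$. With probability at least $1-1/N$, it satisfies $\frac12\mathcal L\le Z\le\frac32\mathcal L$. In that event, $M=2Z_{\Omega\Omega}$ is $3$-feasible. To apply $M^{-1}$ to a vector $r$, solve $2Ze=(r,-\sum_ir_i)$ by substitution and subtract the value of $e$ at the additional vertex.

There are $n$ factorizations and $\mathcal O(\varepsilon^{-1/2})$ iterations. Theorem 1 and a union bound complete the proof. □

For fixed $\alpha$ and $d$, the estimates in [3, 7] give the operation count $\mathcal O(N/\varepsilon)$ for the same accuracy.

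### 4.2 Deblurring Problems

Let $\Phi$ be any $N\times N$ matrix with absolute row sums at most $1$ and $\Phi\mathbf 1\ne0$. Consider

$$E(u)=\tfrac12\|\Phi u-f\|_2^2+\alpha\|\nabla u\|_1\qquad\text{or}\qquad E(u)=\|\Phi u-f\|_1+\alpha\|\nabla u\|_1. \tag{19}$$

Truncation is no longer available, so we assume that some minimizer satisfies $\|u^*\|_\infty\le R$ for a known $R\ge1$. Take $R_j=2\alpha\sqrt d\,R$ for the gradient terms and, in the $L^1$ case, $R_j=2R$ for the data terms. For $u_0=0$ and $\kappa$-feasible preconditioners, Theorem 1 gives

$$\frac{E(u_n)-E^*}N\le\frac{33R(1+\alpha\sqrt d)L_0^2}{k^2}.$$

This requires neither invertibility of $\Phi$ nor a restriction on the size of a blurring kernel. For planar kernels of fixed size, Section 5.2 provides an inexpensive preconditioner.

## 5 TGV-Regularized Denoising Problems

### 5.1 $L^2$- and $L^1$-Denoising

Let $\mathcal Ew$ be the symmetric part of the forward difference Jacobian of a vector field $w$, measured pointwise in the Frobenius norm. For $\alpha_0,\alpha_1>0$, the discrete TGV problems of [3] read

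$$E(u,w)=F(u)+\alpha_1\|\nabla u-w\|_1+\alpha_0\|\mathcal Ew\|_1, \tag{20}$$

where $F(u)=\frac12\|u-f\|_2^2$ or $F(u)=\|u-f\|_1$. The following lemma supplies the bounds $R_j$.

**Lemma 3** *For $f:\Omega\to[0,1]$, every minimizer of (20) satisfies $\|u\|_\infty+\|w\|_\infty\le R$, where $R$ depends only on $d$, $\alpha_0$ and $\alpha_1$.*

*Proof* Constants in this proof depend only on these three parameters. Choose subgradients $s$, $p$ and $q$ of $F$, $\alpha_1\|\cdot\|_1$ and $\alpha_0\|\cdot\|_1$ at $u$, $\nabla u-w$ and $\mathcal Ew$, respectively, such that

$$s+\nabla^*p=0,\qquad -p+\mathcal E^*q=0.$$

Fix $i_0\in\Omega$ and let $\chi_i=\exp(-\delta|i-i_0|_1)$ with $0<\delta\le1$. Testing with $(\chi u,\chi w)$ gives

$$\langle s,\chi u\rangle+\langle p,\nabla(\chi u)-\chi w\rangle+\langle q,\mathcal E(\chi w)\rangle=0.$$

For neighboring pixels we have $|\chi_{i'}-\chi_i|\le2\delta\chi_{i'}$. Since $|p_i|\le\alpha_1$, $|q_i|\le\alpha_0$ and $\langle q_i,(\mathcal Ew)_i\rangle\ge0$, moving $\chi$ outside the differences yields

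$$\sum_i\chi_i\big(s_iu_i+\alpha_1|(\nabla u-w)_i|\big)\le C\delta I,\qquad I:=\sum_i\chi_i(|u_i|+|w_i|).$$

For both discrepancies, $s_iu_i\ge|u_i|-2$. Furthermore,

$$\sum_i\chi_i|w_i|\le\sum_i\chi_i|(\nabla u-w)_i|+C\sum_i\chi_i|u_i|.$$

It follows that $I\le C'\sum_i\chi_i+C'\delta I$, with $C'\ge1$ independent of $\delta$. Choose $\delta=1/(2C')$. Then $\sum_i\chi_i$ is bounded independently of $\Omega$, and so is $I\ge|u_{i_0}|+|w_{i_0}|$. □

For fixed parameters and $x_0=0$, both $S$ and $E(x_0)$ are therefore $\mathcal O(N)$. By Theorem 1, the energy error per pixel for (20) is $\mathcal O(\kappa^2/k^2)$ in every dimension, uniformly in the image and its size.

### 5.2 The Preconditioner

Now let $d=2$. We measure distances in the periodic maximum metric on $\Omega$, so that periodic convolutions are included. Call a problem (1) with Euclidean norms *local* if there are constants $r,c\ge1$ with the following properties:

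- Each pixel carries at most $c$ unknowns.
- Each row of $A$ and $K$ is attached to a pixel and involves only unknowns within distance $r$ of it.
- At most $c$ rows are attached to each pixel.
- All entries of $A$, $K$, $g$ and $f$ have absolute value at most $c$.

We also assume that some minimizer $x'$ has entries of absolute value at most $c$. Then all $R_j$ can be set to one constant, at least $1$. Constants below depend only on $r$ and $c$.

Fix $0<\varepsilon\le\frac12$. We apply the algorithm to $E_\varepsilon(x)=E(x)+\frac\varepsilon2\|x\|^2$, which amounts to appending $\sqrt\varepsilon I$ to $A$. In each stage,

$$W:=\lambda\widehat T=\varepsilon I+A^*A+K^*\operatorname{diag}(\lambda^2/b_j)K=\varepsilon I+\sum_tD_t^*D_t,$$

where the $D_t$ are the rows of the original $A$ and the weighted rows of $K$. By Remark 1, their entries are bounded uniformly over all stages.

We use an overlapping additive Schwarz method. Let $\ell=\lceil\max(2r,\varepsilon^{-1/2})\rceil$. In a coordinate direction of length at least $4\ell$, take periodic piecewise linear hat functions with knot spacings between $\ell$ and $2\ell$. In a shorter direction, take the constant $1$.

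The products of these functions form a partition of unity $(\chi_s)$ with Lipschitz constants $\mathcal O(1/\ell)$. Their supports $\Omega_s$ are periodic rectangles with sides at most $4\ell$, and each pixel lies in at most four of them. Let $I_s$ denote extension by zero from $\Omega_s$, and set

$$Z=\sum_sI_s(I_s^*WI_s)^{-1}I_s^*,\qquad M^{-1}=\frac\lambda{25}Z. \tag{21}$$

**Lemma 4** *The preconditioner (21) is $\kappa$-feasible, with $\kappa$ depending only on $r$ and $c$. It can be set up in $\mathcal O(N\ell)$ operations and applied in $\mathcal O(N\log\ell)$ operations.*

*Proof* The additive Schwarz identity [23, Chapter 2] states that

$$\|x\|_{Z^{-1}}^2=\min\Big\{\sum_s\|x_s\|_W^2:\ x=\sum_sx_s,\ \operatorname{supp}x_s\subset\Omega_s\Big\}.$$

The matrix $W$ couples only pixels within distance $2r\le\ell$. Hence each rectangle is coupled to at most $25$ rectangles, including itself, and

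$$\Big\|\sum_sx_s\Big\|_W^2\le25\sum_s\|x_s\|_W^2.$$

This shows $W\le25Z^{-1}$, so $M\ge\widehat T\ge T$.

For the upper bound, take $x_s=\chi_sx$. If $D_t$ is attached to the pixel $i_t$, then

$$|D_t(\chi_sx)|\le\chi_s(i_t)|D_tx|+\frac C\ell\Big(\sum_{\operatorname{dist}(i,i_t)\le r}|x_i|^2\Big)^{1/2}.$$

For each $t$, the left-hand side vanishes for all but a bounded number of $s$. Using $\sum_s\chi_s^2\le1$ and $\ell^{-2}\le\varepsilon$, we obtain

$$\sum_s\|\chi_sx\|_W^2\le2\|x\|_W^2+\frac{C}{\ell^2}\|x\|^2\le(2+C)\|x\|_W^2.$$

Thus $M\le25(2+C)\widehat T$.

Finally, consider a positive definite system with a fixed stencil on a rectangle with $m$ pixels, possibly periodic. Nested dissection [11, 15], with separating strips of width $2r$, computes its Cholesky factor in $\mathcal O(m^{3/2})$ operations, and this factor has $\mathcal O(m\log(2m))$ non-zero entries. Here $m\le16\ell^2$, and the sizes of the rectangles add up to at most $4N$. □

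### 5.3 The Algorithms

**Theorem 3** *Let (1) be a local problem on a planar grid, with constants $r,c$ and a minimizer whose entries have absolute value at most $c$. For $0<\varepsilon\le\frac12$, a point $x$ with*

$$E(x)-E^*\le\varepsilon N$$

*can be computed deterministically in $\mathcal O(N\varepsilon^{-1/2}\log\frac1\varepsilon)$ operations. The constant depends only on $r$ and $c$.*

*Proof* Apply Table 1 to $E_\varepsilon$, with $x_0=0$ and the preconditioners (21), for $n=\lceil\log_4(1/\varepsilon)\rceil$ stages. The bounded minimizer $x'$ of $E$ satisfies

$$E^*\le\min E_\varepsilon\le E_\varepsilon(x')\le E^*+C\varepsilon N.$$

Since $S+E_\varepsilon(0)\le CN$, estimate (9) gives

$$E(x_n)\le E_\varepsilon(x_n)\le E^*+C'\varepsilon N.$$

By Lemma 4, the $n$ factorizations and the $\mathcal O(\varepsilon^{-1/2})$ iterations have total cost $\mathcal O(N\varepsilon^{-1/2}\log\frac1\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/\max(1,C')$. □

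For data in $[0,1]$ and fixed regularization parameters, Theorem 3 applies to $L^2$- and $L^1$-TGV denoising by Lemma 3, and to $L^2$- and $L^1$-TV denoising by truncation. It applies to both deblurring problems (19) if the kernel has fixed size and a minimizer obeys a fixed bound. These are the six problems studied in [3].

## 6 Discussion and Conclusions

For the functionals (1), pointwise bounds at one minimizer can replace strong convexity in the acceleration of the PDR iteration. The barrier ensures that the weights produced in one stage give a small initial distance in the next. As a result, logarithmically many reweightings turn the ergodic rate $\mathcal O(1/k)$ into $\mathcal O(1/k^2)$. All iteration counts are fixed in advance, so that, as in [2], no error control is needed for the linear steps. When the $R_j$ are valid at a minimizer, (9) is also a computable bound on the energy error.

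The result has three limitations. First, the preconditioners must satisfy Definition 2 with a uniform $\kappa$, and we do not claim this for a fixed number of Red-Black Gauss-Seidel sweeps or for the FFT preconditioner of [3]. For TGV in three dimensions and for large blurring kernels, we therefore obtain the iteration count but no improved operation count. Second, the constants have not been optimized, and we have not tested the method numerically. Third, we have not shown that $\mathcal O(1/k^2)$ is optimal among methods that solve reweighted linear systems. A lower bound for this class, which contains the original Douglas-Rachford method [16], remains to be found.

## References

1. Bredies K, Kunisch K, Pock T (2010) Total generalized variation. SIAM Journal on Imaging Sciences 3(3):492–526
2. Bredies K, Sun H (2015) Preconditioned Douglas-Rachford splitting methods for convex-concave saddle-point problems. SIAM Journal on Numerical Analysis 53(1):421–444
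3. Bredies K, Sun H (2014) Preconditioned Douglas-Rachford algorithms for TV and TGV regularized variational imaging problems. SFB-Report 2014-009, University of Graz
4. Bredies K, Sun H (2016) Accelerated Douglas-Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282
5. Bubeck S, Cohen MB, Lee YT, Li Y (2018) An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In: Proceedings of STOC 2018
6. Chambolle A, Lions PL (1997) Image recovery via total variation minimization and related problems. Numerische Mathematik 76:167–188
7. Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision 40(1):120–145
8. Chin HH, Mądry A, Miller GL, Peng R (2013) Runtime guarantees for regression problems. In: Proceedings of ITCS 2013
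9. Dong S, Goranci G, Li L, Sachdeva S, Ye G (2023) Fast algorithms for separable linear programs. arXiv:2310.16351
10. Ene A, Vladu A (2019) Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In: Proceedings of ICML 2019
11. George A (1973) Nested dissection of a regular finite element mesh. SIAM Journal on Numerical Analysis 10(2):345–363
12. Giselsson P, Boyd S (2014) Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. arXiv:1410.8479
13. Kyng R, Sachdeva S (2016) Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In: Proceedings of FOCS 2016
14. Lin T, Ma S, Ye Y, Zhang S (2018) An ADMM-based interior-point method for large-scale linear programming. arXiv:1805.12344
15. Lipton RJ, Rose DJ, Tarjan RE (1979) Generalized nested dissection. SIAM Journal on Numerical Analysis 16(2):346–358
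16. Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. SIAM Journal on Numerical Analysis 16(6):964–979
17. Mądry A (2013) Navigating central path with electrical flows: from flows to matchings, and back. In: Proceedings of FOCS 2013
18. Nesterov Y (2004) Introductory Lectures on Convex Optimization. Kluwer
19. Nesterov Y (2005) Smooth minimization of non-smooth functions. Mathematical Programming 103:127–152
20. Nesterov Y, Nemirovskii A (1994) Interior-Point Polynomial Algorithms in Convex Programming. SIAM
21. Ouyang Y, Xu Y (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming 185:1–35
22. Pock T, Chambolle A (2011) Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In: Proceedings of ICCV 2011, pp 1762–1769
23. Toselli A, Widlund O (2005) Domain Decomposition Methods: Algorithms and Theory. Springer
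24. Valkonen T, Pock T (2017) Acceleration of the PDHGM on partially strongly convex functions. Journal of Mathematical Imaging and Vision 59:394–414
25. Vogel CR, Oman ME (1996) Iterative methods for total variation denoising. SIAM Journal on Scientific Computing 17(1):227–238
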